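\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Alph{ass}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\og}{\overline{g}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Short Proofs of Error Bounds for Sequential MCMC]{Short Proofs of
Error Bounds for Sequential MCMC and of the Stability of Feynman-Kac
Propagators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65C05, 60J10, 47D08}
\keywords{Sequential Monte Carlo, Feynman-Kac propagator, law of total
variance, $L_p$-stability}

\begin{abstract}
We give short proofs of Schweizer's non-asymptotic error bound for Sequential
MCMC and of the accompanying $L_p$-stability theorem for Feynman-Kac
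propagators, with the original hypotheses and constants. The error bound
follows by comparing the noise of each step with the variance of one weighted
particle. Stability follows by looking at the time at which the $L_p$-norm is
largest.
\end{abstract}

\maketitle

\section{Introduction}

Markov Chain Monte Carlo (MCMC) methods estimate an integral by averaging along
a Markov chain, and they become unreliable when the chain mixes slowly.
Sequential MCMC methods (see Del Moral, Doucet and Jasra \cite{DDJ}) instead
approach the target $\mu_n$ through distributions $\mu_0,\ldots,\mu_n$, the
first of which can be sampled directly. A population of $N$ particles is
carried from each distribution to the next by a resampling step and an MCMC
step. One would like to know how accurate the result is for a given finite
$N$.\bigskip

Schweizer \cite{S} answers this question with two theorems. The first,
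\cite[Theorem 3.2]{S}, bounds the mean squared error of the unnormalized
particle approximation by its asymptotic value plus an explicit remainder,
assuming that the Feynman-Kac propagator is stable in some family of norms. The
second, \cite[Theorem 4.5]{S}, deduces time-uniform $L_p$-stability from an
$L_2$-mixing condition. We reprove them as Theorems \ref{thmBound} and
\ref{thmLp}. Neither proof relies on a result from the literature.\bigskip

The original proof of the error bound rests on an exact formula for the
variance. That formula is obtained by computing the Doob decompositions of
three quadratic functionals of the particle system and combining them
\cite[Lemmas 2.4, 2.5 and Proposition 2.3]{S}. We need neither the formula nor
the decompositions. In their place we use a single observation: one step of the
algorithm adds to the variance at most $1/N$ times the \emph{unconditional}
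variance of one weighted particle. This quantity is already a summand of the
asymptotic variance plus one covariance. The argument gives a slightly smaller
remainder, uses only two of the three stability inequalities assumed in
\cite{S}, and also covers residual and stratified resampling. For the stability
theorem, \cite{S} treats $p=2$ separately and, for each exponent, unrolls a
recursion in time and sums a geometric series. We apply the one-step estimate
only once per exponent, at the time at which the norm is largest.\bigskip

Both theorems have continuous-time predecessors in the work of Eberle and
Marinelli \cite{EMa,EMb}, whose variance formula builds on Del Moral and Miclo
\cite{DMM}. From \cite{EMb} and \cite{S} we keep the idea of controlling
covariances by the worst-case error over a unit ball. From \cite{S} we also
keep the one-step estimate (\ref{onestep}), which is Lemma 4.3 there, and the
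terms in our identity (\ref{telescope}) also occur in the variance formula of
\cite{S}. Splitting a variance by conditioning on the previous generation is
standard for particle systems, see Chopin \cite{C} and Del Moral \cite{DM}.
Absorbing a maximum into the left-hand side is an equally familiar device in
analysis.\bigskip

Schweizer \cite{Sb} and Lee and Santana-Gijzen \cite{LS} apply and adapt the
results of \cite{S} to multimodal targets. Other work concerns different
quantities. Paulin, Jasra and Thiery \cite{PJT} bound the asymptotic variance,
and Golowich et al.\ \cite{G} bound the total variation distance between the
law of a sampled particle and the target. C\'erou, Del Moral and Guyader
\cite{CDG} expand the second moment exactly as a sum over $2^{n+1}$ coalescence
patterns, an identity of which C\'erou, H\'eas and Rousset
\cite[Proposition 2.11]{CHR} give a short proof. No such expansion is needed
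here. We are not aware of an earlier simplification of the proofs in
\cite{S}.\bigskip

Section \ref{secPre} sets up the model and proves the variance inequality.
Section \ref{secErr} deduces the error bound. Section \ref{secLp}, which does
not involve the particles, treats $L_p$-stability.

\section{Preliminaries}\label{secPre}

\subsection{Notation}

For a Polish space $E$, we write $B(E)$ for the bounded Borel functions on $E$.
The integral of $f$ against a measure $\mu$ is $\mu(f)$, and
$\Var_\mu(f)=\mu(f^2)-\mu(f)^2$. A Markov kernel $K$ acts by
$K(f)(x)=\int f(y)K(x,dy)$. The symbols $\E$, $\Var$ and $\Cov$ without
subscript refer to the randomness of the algorithm.

\subsection{The Measure-Valued Model}

We are given Polish spaces $E_0,\ldots,E_n$, a probability measure $\mu_0$ on
$E_0$ and, for $1\le k\le n$, a positive function $g_{k-1,k}\in B(E_{k-1})$ and
a Markov kernel $K_k$ from $E_{k-1}$ to $E_k$. For $f\in B(E_k)$ put,
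recursively,
\[
\og_{k-1,k}=\frac{g_{k-1,k}}{\mu_{k-1}(g_{k-1,k})},\qquad
q_{k-1,k}(f)=\og_{k-1,k}\,K_k(f),\qquad
\mu_k(f)=\mu_{k-1}(q_{k-1,k}(f)).
\]
The Feynman-Kac propagator is $q_{j,k}=q_{j,j+1}\circ\cdots\circ q_{k-1,k}$,
with $q_{k,k}$ the identity. Each $\mu_k$ is a probability measure, and we have
$\mu_j(q_{j,k}(f))=\mu_k(f)$ and $q_{j,j+1}(1)=\og_{j,j+1}$.

\subsection{The Interacting Particle System}

The particles $\xi_0^1,\ldots,\xi_0^N$ are independent with law $\mu_0$.
Generation $k$ is produced from generation $k-1$ in two steps:
\begin{itemize}
\item[(a)] select $\hat\xi_k^1,\ldots,\hat\xi_k^N$ independently among the
$\xi_{k-1}^l$, with probabilities proportional to $g_{k-1,k}(\xi_{k-1}^l)$;
\item[(b)] independently for each $i$, draw $\xi_k^i$ from
$K_k(\hat\xi_k^i,\cdot)$.
\end{itemize}
Let $\eta_k^N=\frac1N\sum_{i=1}^N\delta_{\xi_k^i}$, and let $\F_k$ be the
$\sigma$-algebra of the history up to generation $k$. By construction, given
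$\F_{k-1}$ the particles $\xi_k^1,\ldots,\xi_k^N$ are independent and
identically distributed, with
\begin{equation}\label{law}
\E[f(\xi_k^i)\mid\F_{k-1}]
=\frac{\eta_{k-1}^N(q_{k-1,k}(f))}{\eta_{k-1}^N(\og_{k-1,k})}.
\end{equation}

\subsection{Variances of Weighted Empirical Averages}

The unnormalized particle approximation of $\mu_k$ is
\[
\nu_k^N=\varphi_k\,\eta_k^N,\qquad\text{where}\quad\varphi_0=1,\quad
\varphi_k=\varphi_{k-1}\,\eta_{k-1}^N(\og_{k-1,k}).
\]
The weight $\varphi_k=\nu_k^N(1)$ is bounded and $\F_{k-1}$-measurable.
Multiplying (\ref{law}) by it and averaging over $i$ gives
$\E[\nu_k^N(f)\mid\F_{k-1}]=\nu_{k-1}^N(q_{k-1,k}(f))$. Hence, for $j\le k$,
\begin{equation}\label{mean}
\E[\nu_k^N(f)\mid\F_j]=\nu_j^N(q_{j,k}(f))
\qquad\text{and}\qquad
\E[\nu_k^N(f)]=\mu_k(f).
\end{equation}
In particular $\E[\varphi_k]=1$, and the mean squared error of $\nu_k^N(f)$ is
its variance. The following inequality takes the place of the variance formula
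in \cite{S}.

\begin{prop}\label{propVar}
For $0\le k\le n$ and $f\in B(E_k)$,
\[
N\Var(\nu_k^N(f))\le\sum_{j=0}^k\Big[\Var_{\mu_j}(q_{j,k}(f))
+\Cov\big(\varphi_j,\nu_j^N(q_{j,k}(f)^2)\big)\Big].
\]
\end{prop}

\begin{proof}
We use induction on $k$. For $k=0$ both sides equal $\Var_{\mu_0}(f)$. For
$k\ge1$ let $X=\varphi_kf(\xi_k^1)$. Given $\F_{k-1}$, the variable
$\nu_k^N(f)$ is the average of $N$ independent copies of $X$. By (\ref{mean})
and the law of total variance,
\begin{equation}\label{total}
N\Var(\nu_k^N(f))-N\Var\big(\nu_{k-1}^N(q_{k-1,k}(f))\big)
=\E[\Var(X\mid\F_{k-1})]\le\Var(X).
\end{equation}
By symmetry among the particles, $\E[X]=\mu_k(f)$ and
$\E[X^2]=\E[\varphi_k\,\nu_k^N(f^2)]$. The two factors in this product have
means $1$ and $\mu_k(f^2)$, so
\[
\Var(X)=\Var_{\mu_k}(f)+\Cov\big(\varphi_k,\nu_k^N(f^2)\big).
\]
This is the summand $j=k$. The induction hypothesis, applied to $q_{k-1,k}(f)$,
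supplies the others.
\end{proof}

\section{Non-asymptotic Error Bounds}\label{secErr}

Fix an arbitrary norm $\|\cdot\|_j$ on each $B(E_j)$. The stability hypothesis
of \cite{S} is the following.

\begin{ass}\label{assA}
There are constants $c_{j,k}$, $0\le j<k\le n$, such that every $f\in B(E_k)$
satisfies
\[
\max\big(\|1\|_j\|q_{j,k}(f)^2\|_j,\ \|q_{j,k}(f)\|_j^2,\
\|q_{j,k}(f^2)\|_j\big)\le c_{j,k}\|f\|_k^2.
\]
\end{ass}

Let
\[
\varepsilon_j^N=\sup\big\{\E[|\nu_j^N(f)-\mu_j(f)|^2]\;\big|\;
\|f\|_j\le1\big\}\in[0,\infty]
\]
be the worst-case error at time $j$, and agree that $0\cdot\infty=0$. By
homogeneity and the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\Cov\big(\nu_j^N(u),\nu_j^N(v)\big)\le\|u\|_j\|v\|_j\,\varepsilon_j^N
\qquad\text{for }u,v\in B(E_j).
\end{equation}
(The norm may vanish on $\mu_j$-null functions $u$, as $L_p$-norms do, since
for these $\nu_j^N(u)=0$ almost surely by (\ref{mean}).) We can now bound the
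error at time $k$ in terms of the errors at strictly earlier times.

\begin{prop}\label{propRec}
Under Assumption \ref{assA}, for $0\le k\le n$ and $f\in B(E_k)$,
\[
N\Var(\nu_k^N(f))\le\sum_{j=0}^k\Var_{\mu_j}(q_{j,k}(f))
+\|f\|_k^2\sum_{j=0}^{k-1}c_{j,k}\big(1+\|\og_{j,j+1}-1\|_j\big)\,
\varepsilon_j^N.
\]
\end{prop}

\begin{proof}
We estimate the covariances in Proposition \ref{propVar}. Since
$\varphi_j=\nu_j^N(1)$, the one with index $j<k$ is at most
$c_{j,k}\|f\|_k^2\,\varepsilon_j^N$, by (\ref{cs}) and Assumption \ref{assA}.
For the one with index $k$, write $\varphi_k-1$ as the sum of the increments
$\varphi_{j+1}-\varphi_j=\nu_j^N(\og_{j,j+1}-1)$. The $j$-th increment is
$\F_j$-measurable, so (\ref{mean}) gives
\begin{equation}\label{telescope}
\Cov\big(\varphi_k,\nu_k^N(f^2)\big)
=\sum_{j=0}^{k-1}\Cov\big(\nu_j^N(\og_{j,j+1}-1),\,
\nu_j^N(q_{j,k}(f^2))\big).
\end{equation}
Again by (\ref{cs}) and Assumption \ref{assA}, the $j$-th term is at most
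$\|\og_{j,j+1}-1\|_j\,c_{j,k}\|f\|_k^2\,\varepsilon_j^N$.
\end{proof}

The constants of \cite{S} are
\[
\widehat c_k=\sum_{j=0}^{k-1}c_{j,k}\big(2+\|\og_{j,j+1}-1\|_j\big),\qquad
\widehat v_k=\sup_{\|f\|_k\le1}\ \sum_{j=0}^k\Var_{\mu_j}(q_{j,k}(f)),
\]
together with $\overline c_n=\max_{k\le n}\widehat c_k$,
$\overline v_n=\max_{k\le n}\widehat v_k$ and
$\overline\varepsilon_n^N=\max_{k\le n}\varepsilon_k^N$.

\begin{thm}[{\cite[Theorem 3.2]{S}}]\label{thmBound}
Under Assumption \ref{assA}, every $f\in B(E_n)$ satisfies
\begin{equation}\label{main1}
N\,\E[|\nu_n^N(f)-\mu_n(f)|^2]\le\sum_{j=0}^n\Var_{\mu_j}(q_{j,n}(f))
+\|f\|_n^2\,\widehat c_n\,\overline\varepsilon_n^N,
\end{equation}
and for $N\ge2\overline c_n$,
\begin{equation}\label{main2}
\overline\varepsilon_n^N\le\frac{2\overline v_n}{N}.
\end{equation}
\end{thm}

\begin{proof}
Proposition \ref{propRec} with $k=n$ implies (\ref{main1}). For (\ref{main2}),
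suppose inductively that $\varepsilon_j^N\le2\overline v_n/N$ for all $j<k$, a
condition that is empty when $k=0$. Taking the supremum over $\|f\|_k\le1$ in
Proposition \ref{propRec} gives
\[
N\varepsilon_k^N\le\overline v_n+\overline c_n\,\frac{2\overline v_n}{N}
\le2\overline v_n.\qedhere
\]
\end{proof}

The proof shows a little more than the theorem states. The $2$ in the
definition of $\widehat c_k$ can be replaced by $1$, and the middle term in
Assumption \ref{assA} can be dropped. Both correspond to a nonpositive term,
which (\ref{total}) discards and which \cite{S} estimates in absolute value.
Also, the induction does not require $\overline\varepsilon_n^N$ to be known to
be finite.\bigskip

The theorem also holds for any selection rule under which, for every
$u\in B(E_{k-1})$, the average $\frac1N\sum_iu(\hat\xi_k^i)$ has the same
conditional mean given $\F_{k-1}$ as in step (a) and no larger conditional
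variance. Indeed, (\ref{mean}) is unchanged, and the conditional variance added
by step (b) depends only on these conditional means. So the proof of
Proposition \ref{propVar} applies with a uniformly chosen particle in place of
$\xi_k^1$, and with ``$\le$'' in place of the equality in (\ref{total}).
Residual and stratified resampling have both properties, see Douc, Capp\'e and
Moulines \cite{DCM}.

\section{$L_p$-stability}\label{secLp}

\subsection{The setting}

As in \cite[Section 4]{S}, suppose now that all the spaces $E_k$ equal $E$,
that $\og_{k-1,k}$ is the density of $\mu_k$ with respect to $\mu_{k-1}$, and
that $K_k$ leaves $\mu_k$ invariant. For $1\le j<k\le n$, consider the
propagator with weights and kernels in the opposite order,
\[
\hat q_{j,j+1}(f)=K_j(\og_{j,j+1}f),\qquad
\hat q_{j,k}=\hat q_{j,j+1}\circ\cdots\circ\hat q_{k-1,k},
\]
and let $\hat q_{k,k}$ be the identity. It determines the original propagator
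through $q_{j,k}(f)=\og_{j,j+1}\,\hat q_{j+1,k}(K_k(f))$. We impose the two
hypotheses of \cite{S}.

\begin{ass}\label{assB}
For some $\gamma>1$ we have $\og_{k-1,k}\le\gamma$ for $1\le k\le n$.
\end{ass}

\begin{ass}\label{assC}
For some $\alpha\in(0,1)$ and $\beta\in[0,1]$, all $1\le j<n$ and all
$f\in B(E)$,
\[
\mu_j\big(\hat q_{j,j+1}(f)^2\big)\le\alpha\,\mu_{j+1}(f^2)
+\beta\,\mu_{j+1}(f)^2.
\]
\end{ass}

\subsection{$L_p$-Stability of Feynman-Kac Propagators}

\begin{thm}[{\cite[Theorem 4.5]{S}}]\label{thmLp}
Let Assumptions \ref{assB} and \ref{assC} hold, and let $p=2^r$, with $r\ge0$
an integer, satisfy $\alpha\gamma^{p-2}<1$. Then
\[
\|\hat q_{j,k}(f)\|_{L_p(\mu_j)}\le\delta(p)\,\|f\|_{L_p(\mu_k)}
\]
for $1\le j<k\le n$ and $f\in B(E)$, where
\[
\delta(p)=\prod_{i=1}^r
\frac{\gamma^{1-2^{-(i-1)}}}{(1-\alpha\gamma^{2^i-2})^{2^{-i}}}
<\frac{\gamma^{r-2+2^{-(r-1)}}}{1-\alpha\gamma^{2^r-2}}.
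\]
\end{thm}

\begin{proof}
Fix $k$ and $f$, and put $u_j=\hat q_{j,k}(f)$ and
$D_p=\max_{1\le j\le k}\|u_j\|_{L_p(\mu_j)}$. This maximum is finite because
the $u_j$ are bounded. We show $D_p\le\delta(p)\|f\|_{L_p(\mu_k)}$ by induction
on $r$. The case $r=0$ holds because
$\mu_j(|u_j|)\le\mu_j(K_j(\og_{j,j+1}|u_{j+1}|))=\mu_{j+1}(|u_{j+1}|)$.

Let $r\ge1$, and let $j$ be a time at which the maximum $D_p$ is attained. If
$j=k$ we are done, since $\delta(p)\ge1$. If $j<k$, Jensen's inequality for
$K_j$ and Assumption \ref{assB} give
\[
|u_j|^{p/2}\le\gamma^{p/2-1}\,\hat q_{j,j+1}\big(|u_{j+1}|^{p/2}\big).
\]
Squaring, integrating and applying Assumption \ref{assC}, we obtain
\begin{equation}\label{onestep}
\mu_j(|u_j|^p)\le\gamma^{p-2}\Big(\alpha\,\mu_{j+1}(|u_{j+1}|^p)
+\beta\,\mu_{j+1}(|u_{j+1}|^{p/2})^2\Big).
\end{equation}
By the choice of $j$, this implies
$D_p^p\le\gamma^{p-2}(\alpha D_p^p+D_{p/2}^p)$, that is,
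\[
D_p\le\Big(\frac{\gamma^{p-2}}{1-\alpha\gamma^{p-2}}\Big)^{1/p}D_{p/2}
=\frac{\delta(p)}{\delta(p/2)}\,D_{p/2}.
\]
As $\alpha\gamma^{p/2-2}<1$, the induction hypothesis gives
$D_{p/2}\le\delta(p/2)\|f\|_{L_{p/2}(\mu_k)}\le\delta(p/2)\|f\|_{L_p(\mu_k)}$,
which completes the induction.

Finally, in the product defining $\delta(p)$, the exponents in the numerators
add up to $r-2+2^{-(r-1)}$. In the denominators, every base is at least
$1-\alpha\gamma^{p-2}\in(0,1)$, and the exponents add up to less than $1$. This
gives the stated bound on $\delta(p)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CDG} F. C\'erou, P. Del Moral and A. Guyader, \textit{A nonasymptotic
theorem for unnormalized Feynman-Kac particle models}, Annales de l'Institut
Henri Poincar\'e, Probabilit\'es et Statistiques, 47, 629-649, 2011.

\bibitem{CHR} F. C\'erou, P. H\'eas and M. Rousset, \textit{Extended variance
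estimation in Sequential Monte Carlo}, arXiv:2612.13796, 2026.

\bibitem{C} N. Chopin, \textit{Central limit theorem for sequential Monte Carlo
methods and its application to Bayesian inference}, Annals of Statistics, 32,
2385-2411, 2004.

\bibitem{DM} P. Del Moral, \textit{Feynman-Kac Formulae}, Springer, New York,
2004.

\bibitem{DDJ} P. Del Moral, A. Doucet and A. Jasra, \textit{Sequential Monte
Carlo samplers}, Journal of the Royal Statistical Society B, 68, 411-436, 2006.

\bibitem{DMM} P. Del Moral and L. Miclo, \textit{Branching and interacting
particle systems approximations of Feynman-Kac formulae with applications to
non-linear filtering}, S\'eminaire de Probabilit\'es XXXIV, Lecture Notes in
Mathematics 1729, Springer, Berlin, 1-145, 2000.

\bibitem{DCM} R. Douc, O. Capp\'e and E. Moulines, \textit{Comparison of
resampling schemes for particle filtering}, Proceedings of the 4th
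International Symposium on Image and Signal Processing and Analysis, 2005;
arXiv:cs/0507025.

\bibitem{EMa} A. Eberle and C. Marinelli, \textit{$L^p$ estimates for
Feynman-Kac propagators with time-dependent reference measures}, Journal of
Mathematical Analysis and Applications, 365, 120-134, 2010.

\bibitem{EMb} A. Eberle and C. Marinelli, \textit{Quantitative approximations
of evolving probability measures and sequential Markov Chain Monte Carlo
methods}, Probability Theory and Related Fields, 155, 665-701, 2013.

\bibitem{G} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich,
D. J. Foster and A. Krishnamurthy, \textit{Reject, resample, repeat:
understanding parallel reasoning in language model inference},
arXiv:2603.07887, 2026.

\bibitem{LS} H. Lee and M. Santana-Gijzen, \textit{Convergence bounds for
Sequential Monte Carlo on multimodal distributions using soft decomposition},
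arXiv:2405.19553, 2024.

\bibitem{PJT} D. Paulin, A. Jasra and A. Thiery, \textit{Error bounds for
sequential Monte Carlo samplers for multimodal distributions}, Bernoulli, 25,
310-340, 2019.

\bibitem{S} N. Schweizer, \textit{Non-asymptotic error bounds for Sequential
MCMC and stability of Feynman-Kac propagators}, arXiv:1204.2382, 2012.

\bibitem{Sb} N. Schweizer, \textit{Non-asymptotic error bounds for Sequential
MCMC methods in multimodal settings}, arXiv:1205.6733, 2012.

\end{thebibliography}
\end{document}
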